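# Resolution and Stability of Thresholded Independence Tests for Bayesian Network Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based algorithms such as RAI and PC remove an edge once a conditional independence test falls below a threshold ε. We ask how far the distribution can then be from the learned structure in Kullback–Leibler divergence. For well-conditioned Gaussian distributions, the answer turns on the difference between the d-separation resolution of a pair of nodes and that of the graph.

If each pair is tested at its own resolution, the divergence can be constant while ε is exponentially small in the number of nodes. With one smallest condition set per pair, this starts at graph resolution 2. With all smallest sets, it starts at resolution 3. Both numbers are sharp.

Testing pairs again, at orders up to the resolution r of the graph, removes the instability. For small ε the divergence is then O((d+1)²mε), where d is the maximal in-degree and m is the number of missing edges. If the graph has a unique topological order, it is O((r+1)³mε) whatever the in-degree. No lower order suffices, and the factor m is necessary.

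## 1 INTRODUCTION

The PC algorithm [Spirtes et al., 2000] and the recursive autonomy identification (RAI) algorithm [Yehezkel and Lerner, 2005] perform conditional independence (CI) tests of increasing orders. They stop testing a pair once its edge is removed. Their correctness proofs assume faithfulness and perfect tests. In practice, a criterion such as conditional mutual information is compared with a threshold, and the output may violate the Markov property. Yehezkel and Lerner report such a violation on the "iris" database, and Ramsey et al. [2024] propose checking learned structures for it.

For exact independence, several families with one statement per missing edge are known to imply the Markov property in Gaussian distributions [Pearl and Meshkat, 1999; Shipley, 2000; Sadeghi and Lauritzen, 2014]. Van der Zander et al. [2019] compute such families with reduced condition sets. These results do not quantify the effect of a threshold, and an exact implication need not have an approximate version [Kenig and Suciu, 2022]. The closest quantitative result we know is due to Kenig [2021]. It bounds the error of every d-separation statement by the total error of the recursive basis, which conditions each node on all its parents. Its order is therefore the in-degree, which can be linear in the number of nodes even when every missing edge is found at order 2.

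We ask what thresholded tests of low order guarantee about the whole network, without faithfulness. The answer uses both notions of resolution introduced by Yehezkel and Lerner. Tests at the resolution of each pair can amplify the threshold exponentially, whereas tests up to the resolution of the graph amplify it only polynomially. Section 2 fixes notation. Section 3 presents a validation procedure and proves the upper bounds. Section 4 determines when the edge-removing tests suffice by themselves, and Section 5 concludes.

## 2 PRELIMINARIES

Let G be a directed acyclic graph on a set **V** of n nodes, with m non-adjacent pairs (missing edges) and maximal in-degree d. We write **Pa**(X) for the parents of X, **Fa**(X) = **Pa**(X)∪{X} for its family, and **An**(·) for a set of nodes together with their ancestors.

A set **W** is *autonomous* if it contains the parents of its members. Its moral graph H[**W**] joins two nodes whenever both lie in **Fa**(X) for some X∈**W**. A *separator* of two nodes is a set that d-separates them. We use three standard facts.

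- **F1.** **S** is a separator of X and Y iff it meets every X–Y path in H[**An**({X,Y}∪**S**)] [Lauritzen et al., 1990]. In particular, it suffices that **S** cuts X from Y in H[**W**] for some autonomous **W** ⊇ {X,Y}∪**S**.
- **F2.** If no single node can be dropped from a separator of X and Y, then it lies in **An**(X,Y) and no proper subset of it is a separator [Tian et al., 1998].
- **F3.** If **S** and **S**∪{Z} are both separators of X and Y, with Z∉**S**, then **S** separates Z from X or from Y [Pearl, 1988].

**Definition 1** [Yehezkel and Lerner, 2005]: The *resolution* of a missing edge is the least size of a separator of its ends. The resolution r of G is the maximum over its missing edges. Thus r ≤ d.

The distribution P is a centered Gaussian with unit variances, whose covariance matrix Σ has eigenvalues in [1/κ, κ]. We do not assume that P is Markov to G. Covariance and standard deviation are written ⟨·,·⟩ and ‖·‖. The projection onto the span of **S** is $\Pi_S$, and $Q_Sw=w-\Pi_Sw$. For $w=\sum_v w_v v$ and any set **A**,

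$$\sum_v w_v^2\le\kappa\|w\|^2,\qquad \kappa^{-1}\|\Pi_Aw\|^2\le\sum_{v\in A}\langle v,w\rangle^2\le\kappa\|\Pi_Aw\|^2. \tag{1}$$

The partial covariance is $c(a,b|S)=\langle Q_Sa,b\rangle$, and ρ(a,b|**S**) is the partial correlation. Conditional variances lie in [1/κ, 1], so |c| ≤ |ρ| ≤ κ|c|.

**Definition 2:** The test (a,b|**S**) has *order* |**S**|. It is *entailed* if **S** is a separator of a and b. It *passes* if $I(a;b|S)=-\frac12\ln(1-\rho^2)\le\varepsilon$, in which case ρ² ≤ 2ε.

**Definition 3:** The *loss* D(**W**) of an autonomous set is the Kullback–Leibler divergence from the marginal $P_W$ to the fitted network $\prod_{X\in W}P(X|\mathbf{Pa}(X))$. We write D = D(**V**).

Let $e_X$ be the residual of X on its parents, scaled to norm 1. Given a topological order of **W**, let $\theta_X$ be the norm of the projection of $e_X$ onto the predecessors of X. The chain rule and Gram–Schmidt orthogonalization give

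$$D(W)=-\tfrac12\sum_{X\in W}\ln(1-\theta_X^2)=-\tfrac12\ln\det\Omega_W, \tag{2}$$

where $\Omega_W$ is the covariance matrix of the residuals. In particular, D(**W**) is monotone in **W**.

**Definition 4:** Number the nodes 1,…,n in a topological order, and let $H_t=H[\{1,\dots,t\}]$. The *ordered resolution* k is the least number such that every non-adjacent pair X<Y can be cut apart in $H_Y$ by at most k nodes.

We have r ≤ k ≤ d. If the topological order is unique, every predecessor is an ancestor, so k = r.

## 3 CROSS-TESTING

A smallest separator of X and Y also separates the nodes next to X from the nodes next to Y. Cross-testing performs these additional tests. It uses no new condition sets, but it may test a pair at an order above that pair's own resolution.

### 3.1 THE CROSS-TESTING ALGORITHM

The input is G and one smallest separator $S_{XY}$ for each missing edge. Such separators can be found by maximum flow [Tian et al., 1998], and ties may be broken arbitrarily.

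> Fix a topological order. For each node Y, let **W** be its predecessors and **A** = **An**(Y)∖{Y}.
>
> **A. Ancestors of Y**
> 1. List the sets $S_{XY}$, X∈**A**∖**Pa**(Y), in any order. For each such X, let $S_X$ be the first listed set that separates X from Y.
> 2. Form the set of pairs $(a,S_X)$ in which $a\notin S_X$ is equal or adjacent to X in H[**A**].
> 3. For each such pair (a,**S**) and each b∈**Fa**(Y)∖**S**, test (a,b|**S**).
>
> **B. Other predecessors of Y**
>
> For each X∈**W**∖**A**, with $S=S_{XY}$, test (a,b|**S**) for all a∈**Fa**(X)∖**S** and b∈**Fa**(Y)∖**S**.
>
> **C. Score**
>
> Let $J'_Y$ and $J''_Y$ be the sums of ρ² over the tests of stages A and B, counting repetitions. Put $J_Y=J'_Y+J''_Y$.
>
> Return $J=\sum_YJ_Y$.

Figure 1: The cross-testing algorithm

Every test in Figure 1 is entailed. By F1 and F2, **S** cuts X from Y in H[**An**(X,Y)]. The node a lies in the component of X, and b lies in that of Y.

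### 3.2 MINIMALITY, STABILITY & COMPLEXITY

**Minimality.** The order r cannot be lowered for any graph. Let X and Y be a pair of resolution r, give them correlation 1/2, and let all other correlations vanish. Every entailed test of order below r then holds exactly, but D = ½ ln(4/3).

Likewise, no bound can be smaller than mε. Give every non-adjacent pair correlation δ and every adjacent pair correlation 0. As δ→0, each entailed test has I ∼ δ²/2, while (2) gives D ∼ mδ²/2.

**Stability.** If all cross-tests pass, Proposition 1 and the count below give

$$D\le 8\kappa^4(d+1)^2m\,\varepsilon, \tag{3}$$

provided the right-hand side is at most 1/(100κ⁴).

Some dependence on κ is unavoidable. Let G consist of X₁→X₂ and an isolated node Y. Put X₂ ∝ X₁+μξ and Y ∝ ξ+ω, where X₁, ξ and ω are independent standard Gaussians. Both tests of order 0 have I = O(μ²), yet D = ½ ln 2 for every μ≠0.

**Complexity.** Stage B makes at most (d+1)² tests for each missing edge it handles.

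In stage A, fix a node a that occurs in a pair $(a,S_X)$. The set $S_X$ separates a from Y, so a is not a parent of Y and $S_a$ is listed no later than $S_X$. If $S_a$ is strictly earlier, it fails to separate X from Y. Since X is adjacent to a, this forces $X\in S_a$. Hence a occurs with at most r+1 sets, and in at most (r+1)(d+1) tests.

The total is at most (d+1)²m tests, all of order at most r.

### 3.3 CORRECTNESS

**Proposition 1:** If J ≤ 1/(400κ⁸), then D ≤ 4κ⁴J. For every value of J, the total variation distance between P and the fitted network is at most 20κ⁴√J.

**Proof:** The second claim follows from the first by Pinsker's inequality, and is trivial when J > 1/(400κ⁸). For the first claim, we show by induction that $D(W)\le4\kappa^4\sum_{Y\in W}J_Y$ for every initial segment **W** of the order.

*Base case:* The empty segment has loss 0.

The inductive case needs two lemmas.

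**Lemma 1:** Let **A** be autonomous with D(**A**) ≤ 1/(100κ⁴). Let L be the matrix whose rows are the coefficient vectors of $e_X$, X∈**A**, and put $K=L^{\mathsf T}L$. Then $K_{Xa}=0$ unless a is equal or adjacent to X in H[**A**], and

$$\tfrac34\Sigma_A^{-1}\preceq K\preceq\tfrac54\Sigma_A^{-1},\qquad \|K\Sigma_A-\mathrm{Id}\|_F\le\frac1{4\kappa}.$$

*Proof.* Each row of L is supported on a family, which gives the zero pattern.

Let $1+x_j$ be the eigenvalues of $\Omega_A=L\Sigma_AL^{\mathsf T}$. Its diagonal entries equal 1, so $\sum x_j=0$. By (2),

$$\sum_j\big(x_j-\ln(1+x_j)\big)=2D(A)\le1/50.$$

The function x−ln(1+x) is convex, vanishes at its minimum 0, and exceeds 1/50 at ±1/4. Hence $|x_j|\le1/4$. On this interval the function is at least 2x²/5, so $\sum x_j^2\le5D(A)\le1/(16\kappa^4)$.

The matrix $M=\Sigma_A^{1/2}K\Sigma_A^{1/2}$ has the same eigenvalues as $\Omega_A$. This gives the first inequality. The second follows from $K\Sigma_A-\mathrm{Id}=\Sigma_A^{-1/2}(M-\mathrm{Id})\Sigma_A^{1/2}$. ∎

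**Lemma 2:** Let **A** be as in Lemma 1, with Y∉**A** and **Pa**(Y)⊆**A**. For each X∈**A**∖**Pa**(Y), choose any set $S_X\subseteq A\setminus\{X\}$. Let 𝒫 be the set of pairs $(a,S_X)$ in which $a\notin S_X$ is equal or adjacent to X in H[**A**]. Then

$$\|\Pi_Ae_Y\|^2\le\tfrac{25}4\kappa^3\,\Xi,\qquad\text{where }\ \Xi=\sum_{(a,S)\in\mathcal P}\langle Q_Sa,e_Y\rangle^2 .$$

*Proof.* Put $\gamma=\|\Pi_Ae_Y\|$ and $\varphi_a=\langle a,e_Y\rangle$ for a∈**A**. The vector φ vanishes on **Pa**(Y) and satisfies $\varphi^{\mathsf T}\Sigma_A^{-1}\varphi=\gamma^2$. By (1), its Euclidean length is at most √κ·γ. With $w_X=\sum_aK_{Xa}\,a$, Lemma 1 gives

$$\tfrac34\gamma^2\le\varphi^{\mathsf T}K\varphi=\sum_{X\in A\setminus\mathbf{Pa}(Y)}\varphi_X\,(y_X+z_X), \tag{4}$$

where $y_X=\langle Q_{S_X}w_X,e_Y\rangle$ and $z_X=\langle\Pi_{S_X}w_X,e_Y\rangle$.

Group the nodes X by the value **S** of $S_X$. Within a group,

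$$y_X=\sum_{a:(a,S)\in\mathcal P}K_{Xa}\langle Q_Sa,e_Y\rangle.$$

Every submatrix of K has operator norm at most 5κ/4. Summing squares over the groups shows that the vector y has length at most (5κ/4)√Ξ.

Next, $S_X\subseteq A$ and (1) give

$$z_X^2\le\gamma^2\|\Pi_{S_X}w_X\|^2\le\gamma^2\kappa\sum_{s\in S_X}(K\Sigma_A)_{Xs}^2 .$$

These entries are off the diagonal, so by Lemma 1 the vector z has length at most γ/(4√κ).

Applying Cauchy–Schwarz to (4) yields $\frac34\gamma^2\le\frac54\kappa^{3/2}\gamma\sqrt\Xi+\frac14\gamma^2$, which is the claim. ∎

*Inductive case:* Let Y follow the segment **W**, and let **A** = **An**(Y)∖{Y}. By induction, D(**A**) ≤ D(**W**) ≤ 1/(100κ⁴). Put $\eta=\|\Pi_We_Y\|$ and $\gamma=\|\Pi_Ae_Y\|$.

The residual $e_Y$ is a combination of **Fa**(Y), so (1) gives

$$\langle Q_Sa,e_Y\rangle^2\le\kappa\sum_{b\in\mathbf{Fa}(Y)\setminus S}\rho(a,b|S)^2.$$

By Lemma 2, $\gamma^2\le\frac{25}4\kappa^4J'_Y$.

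Now order **W** topologically with **A** first. For X∈**W**∖**A**, let $W_X$ be its predecessors in this order and put $f_X=Q_{W_X}e_X$. These vectors form an orthogonal basis of the orthogonal complement of span(**A**) in span(**W**). Moreover $\|f_X\|^2=1-\theta_X^2$, and $\sum\theta_X^2\le2D(W)\le1/50$ by (2).

By F2, the set $S=S_{XY}$ lies in $W_X$. Write

$$f_X=Q_Se_X-(\Pi_{W_X}-\Pi_S)e_X .$$

The last term lies in span(**W**) and has norm at most $\theta_X$. Let $t_X^2$ be the contribution of X to $J''_Y$. Expanding both residuals and using (1) gives $|\langle Q_Se_X,e_Y\rangle|\le\kappa t_X$. Therefore $|\langle f_X,e_Y\rangle|\le\kappa t_X+\theta_X\eta$, and

$$\eta^2-\gamma^2=\sum_X\frac{\langle f_X,e_Y\rangle^2}{1-\theta_X^2}\le\frac{100}{49}\Big(\kappa^2J''_Y+\frac{\eta^2}{50}\Big).$$

It follows that $\eta^2\le7\kappa^4J_Y\le1/50$. By (2), adding Y increases the loss by

$$-\tfrac12\ln(1-\eta^2)\le\tfrac{25}{49}\eta^2\le4\kappa^4J_Y .\qquad∎$$

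The in-degree enters (3) only through the number of tests. It disappears when condition sets can be shared between different nodes Y.

**Proposition 2:** Let k be the ordered resolution for some topological order. There is a list of at most 4(k+1)³m entailed tests of order at most k, depending only on the ordered graph, with the following property. If all of them pass, then

$$D\le64\kappa^4(k+1)^3m\,\varepsilon,$$

provided the right-hand side is at most 1/(100κ⁴).

**Proof:** A *cut* is a pair (t,**S**) with **S**⊆{1,…,t} and |**S**| ≤ k. It *splits* two nodes if they lie in different components of $H_t-S$. Rank the cuts by decreasing t, breaking ties in a fixed way. Let σ(X,Y) be the first cut that splits X and Y. It exists for every missing edge.

For non-adjacent X<Y with σ(X,Y) = (t,**S**), put **S′** = **S**∩{1,…,Y−1}. List the tests (a,b|**S′**) in which a∉**S′** is equal or adjacent to X in $H_{Y-1}$, and b∈**Fa**(Y)∖**S′**. They are entailed, because $H_Y\subseteq H_t$ and so **S′** cuts X from Y in $H_Y$.

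To count them, fix an ordered pair (a,b) and consider any (X,Y) that contributes a test of it. The cut σ(X,Y) also splits (a,b), (a,Y) and (X,b).

Suppose σ(a,b) ≠ σ(X,Y). Then σ(a,b) is earlier and does not split X and Y. In its graph, X is equal or adjacent to a, and Y is equal or adjacent to b. Its set must therefore contain X or Y. If it contains Y, there are at most k choices for Y. By the same argument, either σ(a,Y) = σ(X,Y), or X is one of the at most k nodes in the set of σ(a,Y). The case in which it contains X is symmetric.

Thus at most 1+2k(k+1) ≤ 2(k+1)² cuts contribute to (a,b). Each has at most k+1 truncations **S′**, and there are 2m ordered non-adjacent pairs. This proves the count.

Let J* be the sum of ρ² over the distinct listed triples. Then J* ≤ 8(k+1)³mε, so 8κ⁴J* ≤ 1/(100κ⁴). We show by induction that every initial segment has loss at most 8κ⁴J*.

Assume this for the predecessors of Y₀. Apply Lemma 2 to each Y ≤ Y₀, taking **A** to be all its predecessors and using the sets **S′**. For fixed (a,**S′**), the numbers $\langle Q_{S'}a,e_Y\rangle$ that occur are obtained from listed values c(a,b|**S′**) by a submatrix of the coefficient matrix of $e_1,\dots,e_{Y_0}$. The squared operator norm of that matrix is at most 5κ/4+κ, by Lemma 1 for the earlier rows and (1) for the last. Hence

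$$\sum_{Y\le Y_0}\theta_Y^2\le\tfrac{25}4\kappa^3\cdot\tfrac94\kappa\,J^*\le15\kappa^4J^*\le1/50 .$$

By (2), the loss is at most (25/49)·15κ⁴J* ≤ 8κ⁴J*. ∎

## 4 EXAMPLES AND RESULTS

We now ask whether the tests that remove edges would suffice without cross-testing. Table 1 gives the answer.

Table 1. Worst-case growth of D/ε with n, for bounded κ and small ε

| Tests that pass | r ≤ 1 | r = 2 | fixed r ≥ 3 |
|---|---|---|---|
| One smallest separator per missing edge | polynomial | at least exponential | at least exponential |
| All smallest separators | polynomial | polynomial | at least exponential |
| Cross-tests | polynomial | polynomial | polynomial |

### 4.1 A SYNTHETIC PROBLEM

Let q ≥ 2, T ≥ 2 and n = 2T+q+1. The nodes, in topological order, are

$$Z_1,\dots,Z_q,\ X_1,U_1,\ \dots,\ X_T,U_T,\ Y.$$

Write **Z** for the first q nodes. These nodes and X₁ have no parents. Put $\mathbf{Pa}(X_{t+1})=\{X_t,U_t\}$ and **Pa**(Y) = **Z**. There are two versions of the structure:

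- In the *dense* version, the parents of $U_t$ are all earlier nodes.
- In the *sparse* version, they are $\mathbf Z\cup\{X_t\}$, so d = q+1.

Every separator of $U_t$ and Y contains their common parents **Z**. In the dense version, the later end of each missing edge has at most q parents, so r = k = q.

**Proposition 3:** The following hold for both versions, with κ bounded by an absolute constant.

(a) There is a Gaussian with D ≥ ½ ln 2 for which, at threshold $\varepsilon=2^{q+2-n}$, every entailed test of order below q passes and every missing edge has a smallest separator that passes. If q ≥ 3, all smallest separators pass.

(b) If q ≥ 3, there are a Gaussian and a threshold ε>0 with $D\ge2^{n-q-3}\varepsilon$ for which every test made by PC gives the answer dictated by G. In particular, PC returns the pattern of G.

**Proof:** We first describe the separators **S** of $X_t$ and Y that omit some $Z_i$. The path $X_t\to U_t\leftarrow Z_i\to Y$ shows that **S** contains neither $U_t$ nor any of its descendants. For t ≥ 2, the path $X_t\leftarrow U_{t-1}\leftarrow Z_i\to Y$ forces $U_{t-1}\in S$. The path $X_t\leftarrow X_{t-1}\to U_{t-1}\leftarrow Z_i\to Y$ then forces $X_{t-1}\in S$. So **S** consists of predecessors of $X_t$ and includes its parents.

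Consequently, the tests

$$(X_1,Y|\varnothing),\qquad(X_{t+1},Y|X_t,U_t),\qquad(U_t,Y|\mathbf Z) \tag{5}$$

use smallest separators. For q ≥ 3 these separators are the only smallest ones.

(a) Let $Z_i,\xi_t,\zeta_t,\omega$ be independent standard Gaussians, and define

$$X_1=\xi_1,\qquad U_t=X_t-\zeta_t,\qquad X_{t+1}=2(X_t-U_t)+\xi_{t+1}=2\zeta_t+\xi_{t+1},$$

$$g=\xi_1+\sum_{t=1}^T2^{t-1}\zeta_t,\qquad Y=\omega+sg,\qquad s=2^{1-T}.$$

The map from noises to variables is banded with bounded entries, apart from one row of bounded length. The same is true of its inverse. So κ is bounded after rescaling to unit variances, which changes neither D nor any test.

The marginal on **V**∖{Y} is Markov to G−Y. Hence $D=\frac12\ln(1+s^2\|g\|^2)\ge\frac12\ln2$.

We have $\langle X_t,g\rangle=2^{t-1}$ and $\langle U_t,g\rangle=0$, so the tests $(U_t,Y|\mathbf Z)$ hold exactly. Entailed tests that do not involve Y also hold exactly. By F2, these include all smallest separators of pairs not containing Y.

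It remains to check the entailed tests that involve Y and whose condition set omits some $Z_i$.

- For $(X_t,Y|S)$ with t ≥ 2, we have $Q_SX_t=\xi_t$, which is orthogonal to Y.
- For (X₁,Y|**S**), we have **S**⊂**Z** and $I=I(X_1;Y)\le s^2/2=\varepsilon$.
- For (a,b|**S**∪{Y}), the set **S** is also a separator because Y has no children. So c(a,b|**S**) = 0. By F3 we may assume that **S** separates a from Y. Either c(a,Y|**S**) = 0 by the first item, or a = X₁. In the latter case **S**⊂**Z**, so b∈**Z** and b is independent of all other variables. Either way the test holds exactly.

(b) Start from the parameters above with s = 0, and perturb them slightly to obtain a Gaussian faithful to G. This is possible because unfaithful parameters have measure zero [Spirtes et al., 2000].

Let $\beta_t$ be the coefficient of $X_t$ in the equation for $X_{t+1}$. Let g be the combination of **V**∖{Y} that has covariance 0 with each $Z_i$ and $U_t$, and covariance $\beta_1\cdots\beta_{t-1}$ with $X_t$. Without the perturbation this is the g of part (a). By continuity, we may assume $\|g\|^2\|X_1\|^2>4^{T-1}$.

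Replace Y by Y+sg and set ε = I(X₁;Y). The other tests in (5) still hold exactly. As s→0,

$$D\sim\frac{s^2\|g\|^2}{2\,\mathrm{var}(Y|\mathbf Z)},\qquad \varepsilon\sim\frac{s^2}{2\|X_1\|^2\|Y\|^2}.$$

For small s we thus have $D\ge4^{T-1}\varepsilon=2^{n-q-3}\varepsilon$. By faithfulness at s = 0, every test that is not entailed fails for small s.

With perfect answers, PC makes an entailed test only when it removes an edge. No single node can be dropped from the separator it uses, since those subsets were tested at the previous order. For pairs not containing Y, the test therefore does not involve Y and holds exactly. For pairs containing Y, PC uses (5), because these unique smallest separators are parent sets and are always available. The thresholded run thus coincides with the perfect run. ∎

Part (b) applies equally to any algorithm that, given perfect answers, removes each edge at its resolution and never revisits the pair. This is the behavior RAI is designed to have.

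The mechanism is familiar from feedback control. The nodes $U_t$ keep the sequence $X_t$ bounded. The tests (5) pin $\langle U_t,e_Y\rangle$ to zero, which removes the feedback and lets $\langle X_t,e_Y\rangle$ double at each step.

In part (a), the single cross-test $(X_T,Y|\mathbf Z)$ has ρ² ≥ 2/25 and exposes the error. Yet for Gaussians, the same recursion shows that this test follows from exact versions of (5) and the Markov property on **V**∖{Y}. Faller and Janzing [2026] argue that tests implied by earlier ones in every distribution are unlikely to reveal errors. The example shows that being implied in every Gaussian distribution does not make a test dispensable.

### 4.2 STRUCTURES OF LOW RESOLUTION

**Proposition 4:** Each bound below holds provided its right-hand side is at most 1/(100κ⁴).

(a) If r ≤ 2 and all smallest separators pass, then D ≤ 512κ⁸(d+1)²mε.

(b) If r ≤ 1 and one smallest separator per missing edge passes, then D ≤ 2048κ⁸n²(d+1)²mε.

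**Lemma 3:** Let a and b be connected in H = H[**An**(a,b)]. Let $a=v_0,v_1,\dots,v_p=b$ be the nodes lying on every a–b path, in order. For i<j, the separators of $v_i$ and $v_j$ of size at most 1 are exactly the sets $\{v_l\}$ with i<l<j.

*Proof.* Let F be the union of the blocks (maximal 2-connected subgraphs or bridges) between $v_i$ and $v_j$. Every $v_i$–$v_j$ path in H lies in F.

Each node of F has a directed path to a or b, and this path must meet $v_i$ or $v_j$. So the nodes of F lie in $\mathbf{An}(v_i,v_j)$. An edge of F either is an edge of G or joins two parents of a node of H. In the second case the three nodes form a triangle, so the child lies in the same block.

Hence $F\subseteq H[\mathbf{An}(v_i,v_j)]\subseteq H$, and the three graphs have the same $v_i$–$v_j$ paths. The claim follows from F1 and F2. ∎

**Proof of Proposition 4:** (a) Suppose |c| ≤ δ for all smallest separators. We show that |c| ≤ 8κδ for every entailed test of order at most 2. We use

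$$c(a,b|S\cup\{s\})=c(a,b|S)-\frac{c(a,s|S)\,c(b,s|S)}{\|Q_Ss\|^2},\qquad\frac{|c(\cdot,s|S)|}{\|Q_Ss\|^2}\le\sqrt\kappa. \tag{6}$$

A separator of size 1 is smallest unless the empty set also separates. In that case F3 and (6) apply. So all entailed tests of order at most 1 have |c| ≤ δ₁, where δ₁ = 2√κ·δ. Similarly, if one node can be dropped from a separator of size 2, then |c| ≤ 2√κ·δ₁ = 4κδ.

Otherwise, by F1 and F2, the separator **S** is a minimal a–b cut of size 2 in H. It contains none of the nodes $v_l$ of Lemma 3. It must cut some consecutive pair $x=v_{i-1}$, $y=v_i$, and by minimality it lies in their block. By Lemma 3 it is a smallest separator of x and y, so |c(x,y|**S**)| ≤ δ.

If a≠x, then x separates a from b and from both nodes of **S**. By (1), $Q_Sb$ is a combination of these three nodes whose absolute coefficients sum to at most $\sqrt{3\kappa}$. Writing $a=\langle a,x\rangle x+Q_xa$ gives

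$$|c(a,b|S)|\le|c(x,b|S)|+\sqrt{3\kappa}\,\delta_1 .$$

The same step replaces b by y. Thus $|c(a,b|S)|\le\delta+2\sqrt{3\kappa}\,\delta_1\le8\kappa\delta$.

With δ² = 2ε, every cross-test has ρ² ≤ 128κ⁴ε. Proposition 1 and the count of Section 3.2 give the bound.

(b) Let δ² = 2ε. A pair of resolution 0 has only one smallest separator, so take a pair a,b of resolution 1. With the nodes of Lemma 3, put $\pi_{ij}=\prod_{i\le l<j}\langle v_l,v_{l+1}\rangle$.

For j−i ≥ 2, the passing separator of $v_i$ and $v_j$ is some $v_l$ between them. Hence

$$|\langle v_i,v_j\rangle-\langle v_i,v_l\rangle\langle v_l,v_j\rangle|\le\delta.$$

All factors have absolute value at most 1, so induction on j−i gives $|\langle v_i,v_j\rangle-\pi_{ij}|\le(j-i-1)\delta$. Therefore $|c(a,b|v_l)|\le2n\delta$ for every 0<l<p. The proof of (a) now applies with 2nδ in place of δ. ∎

## 5 DISCUSSION

The two resolutions play different roles. The resolution of a pair is the order needed to remove its edge. The resolution of the graph is the order needed to validate the network, and at that order some removed edges must be tested again. In the dense structure of Section 4.1 with q = 3, the tests at pair resolution allow a loss of order 2ⁿε, while O(n²) tests of order at most 3 limit it to O(n²ε).

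The upper bounds have two limits. They control the divergence only when the bound is small. They also rely on Gaussianity: three bits with a parity constraint pass every test of order 0 for the empty graph, although D = ln 2.

For fixed κ, the dependence on m and ε is optimal when either the in-degree or the ordered resolution is bounded. We do not know whether the factor (d+1)² in (3) can be replaced by a function of r for every graph.
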